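# A Counting Proof of the Joint Likelihood of MinCount Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood based estimation of unions and intersections rests on Ting's theorem giving the likelihood of two MinCount sketches. We prove it by counting the elements that could have produced the stored hash values. The count needs no Dirichlet distributions or hidden variables, and it gives a closed form. As in the original, the hash is fully random and each set is large enough to fill its sketch. One binomial parameter in the published statement is incorrect, and we prove the corrected statement. The same count handles any number of sketches. We also give an elementary proof that Ting's component estimators are consistent when the sketch sizes grow, but remain small relative to the union, and the intersection is a non-vanishing fraction of the union.

**CCS Concepts:** Mathematics of computing → Probabilistic algorithms; Theory of computation → Sketching and sampling

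**Keywords:** distinct counting; bottom-$k$ sketches; likelihood

## 1. INTRODUCTION

Suppose two sets $A_1,A_2$ are hashed with the same function and only the $k_i$ smallest hash values of $A_i$ are kept. These summaries are called MinCount or bottom-$k$ sketches. An analyst who holds them may later need $|A_1\cap A_2|$ or $|A_1\cup A_2|$, for instance to count the users shared by two services. Maximum likelihood estimation of these quantities requires the joint distribution of the sketches.

Ting [9, Theorem 2] gave this likelihood, and built the profile-likelihood and pseudo-likelihood estimators on it. We take it as the main theorem of that paper. Its derivation simulates one sketch and then the other by a process with three branches. The process is justified through conditional laws of Dirichlet and multinomial vectors, and a symmetry argument then removes its hidden variables.

Our contribution is a direct proof. Once each stored value is assigned to an element, the only remaining constraint is a lower bound on the hash of every other element. The likelihood is therefore a number of assignments times a product of interval lengths. Sufficiency can be read from this formula, and one multiplication recovers Ting's form of it, with one parameter corrected.

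The whole proof is in section 4. Section 5 gives a self-contained proof of the only other theorem in [9], on consistency as the sketches grow. Section 6 extends the count to more than two sets.

## 2. EXISTING DERIVATIONS

Assigning observed values to sample members is the classical way to find the density of the first $k$ order statistics of one sample [5]. R. Cohen, Katzir, and Yehezkel [4] use it for two overlapping sets when each hash function contributes a single extreme value. Theirs is the closest argument to ours. After reflecting the unit interval, their formula is the case $k_1=k_2=1$ of lemma 1.

For general $k$, E. Cohen and Kaplan [3] observed that the sketches determine all set memberships of elements hashing below the smallest threshold. They also derived maximum likelihood estimators from combinations of sketches. We use their observation, and in section 6 their device of sorting sets by threshold.

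López-Blázquez, Su, and Wesołowski [7] found the joint density of two order statistics from overlapping samples, which here describes the thresholds alone. Ertl [6] derived a joint likelihood for HyperLogLog sketches under a Poisson model. Our proofs do not invoke any theorem from these sources or from [9].

## 3. NOTATION AND ASSUMPTIONS

Hash values of distinct elements are independent $Uniform(0,1)$ variables. They are almost surely distinct, so each value has a unique *owner*, the element that hashes to it. Write

$$n_i=|A_i|,\qquad c=|A_1\cap A_2|,\qquad a_i=n_i-c.$$

The parameter is $\theta=(n_1,n_2,c)$, where $n_i\ge k_i\ge1$. The sets may be disjoint, nested, or equal. We write $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$.

The sketch $S_i$ is the set of the $k_i$ smallest hash values of $A_i$. Its threshold is $\tau_i=\max S_i$, and $\tau_{min}=\min(\tau_1,\tau_2)$. Ting's statistic is $T=(\tau_1,\tau_2,u,m)$, where

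$$u=|S_1\cap S_2|,\qquad m=|\{y\in S_1\cup S_2:y\le\tau_{min}\}|.$$

When $\tau_1\le\tau_2$, put

$$v=m-k_1,\qquad w=k_2-u-v.$$

Then $v$ counts the values of $S_2\setminus S_1$ below $\tau_1$, and $w$ counts the values of $S_2$ above $\tau_1$. The thresholds are equal exactly when $w=0$.

To define densities, list the distinct stored values in increasing order and mark each with the sketches containing it. We use counting measure on the marks and Lebesgue measure on the values. Likewise, densities of $T$ use counting measure on $(u,m)$ and Lebesgue measure on the one or two distinct thresholds.

## 4. LIKELIHOOD BY COUNTING

We first compute the density of the sketches and then express it in the form used in [9].

### 4.1 Sufficient statistics

If $\tau_1<\tau_2$, the sketches do not reveal whether the owner of a value above $\tau_1$ belongs to $A_1$. The count never needs this information. It chooses such owners last, from whatever remains of $A_2$.

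**LEMMA 1.** *On $\tau_1\le\tau_2$, the density of $(S_1,S_2)$ is*

$$L=(c)_u\,(a_1)_{k_1-u}\,(a_2)_v\,(n_2-u-v)_w\;(1-\tau_1)^{a_1-k_1+u}\,(1-\tau_2)^{n_2-k_2}.\tag{1}$$

*On $\tau_1>\tau_2$, exchange the indices 1 and 2. In particular, $T$ is sufficient for $\theta$.*

PROOF. Fix the stored values, with $\tau_1\le\tau_2$. The owner of a value $y\le\tau_i$ belongs to $A_i$ if and only if $y\in S_i$. Choose distinct owners in the following order.

| Stored values | Owners come from | Choices |
|---|---|---|
| in both sketches | $A_1\cap A_2$ | $(c)_u$ |
| in $S_1$ only | $A_1\setminus A_2$ | $(a_1)_{k_1-u}$ |
| in $S_2$ only, below $\tau_1$ | $A_2\setminus A_1$ | $(a_2)_v$ |
| in $S_2$, above $\tau_1$ | the rest of $A_2$ | $(n_2-u-v)_w$ |

Given the owners, these sketches result exactly when the other $n_2-k_2$ elements of $A_2$ hash above $\tau_2$ and the other $a_1-k_1+u$ elements of $A_1\setminus A_2$ hash above $\tau_1$. The owners' hashes have joint density 1, so by independence each assignment contributes $(1-\tau_1)^{a_1-k_1+u}(1-\tau_2)^{n_2-k_2}$. Different assignments are disjoint events, and adding them gives (1). This density depends on the sketches only through $T$, so $T$ is sufficient. □

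### 4.2 Likelihood

Equation (1) is already the likelihood. Ting states it as the density $p$ of the output of the following process. Draw, in order,

$$\begin{aligned}
\tau_1&\sim Beta(k_1,\,n_1-k_1+1),\\
U&\sim HyperGeometric(c,\,a_1,\,k_1),\\
V&\sim Binomial(a_2,\,\tau_1),\\
C&\sim Bernoulli(U/k_1).
\end{aligned}$$

If $U+V<k_2$, draw

$$\frac{\tau_2-\tau_1}{1-\tau_1}\sim Beta(k_2-U-V,\;n_2-k_2+1).$$

If $U+V=k_2$ and $C=1$, set $\tau_2=\tau_1$. In both cases, output $(\tau_1,\tau_2,U,k_1+V)$. The remaining branch outputs $\tau_2<\tau_1$, a region where the theorem never evaluates $p$. Let $p'$ be the corresponding density with the indices 1 and 2 exchanged throughout.

**A correction.** The number of trials for $V$ is printed in [9] as $n_2-U$, where we have $a_2=n_2-c$. The printed version is false. Take $A_1=A_2$ of size $n\ge2$ and $k_1=k_2=1$. The thresholds always coincide and have density $n(1-t)^{n-1}$, whereas the printed process gives $n(1-t)^{2n-2}$ on the diagonal. The ratio depends on $n$, so the error affects the likelihood.

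**THEOREM 2** (Ting [9, Theorem 2], corrected). *The log-density of the sufficient statistic $T$ is*

$$\ell_0(\theta)=\begin{cases}\log p(T\mid\theta)&\text{if }\tau_1\le\tau_2,\\ \log p'(T\mid\theta)&\text{if }\tau_1>\tau_2.\end{cases}$$

*It equals the log-likelihood of $(S_1,S_2)$ up to a term free of $\theta$.*

PROOF. By symmetry, take $\tau_1\le\tau_2$. By lemma 1, the density of $T$ is $Lg$, where $g$ is the volume of the sketch pairs with that value of $T$. Since $g$ is free of $\theta$, it remains to check that $p=Lg$.

Let $w\ge1$. The last of the $m$ values up to $\tau_1$ must lie in $S_1$, so these values can be marked in $k_1(m-1)!/(u!\,(k_1-u)!\,v!)$ ways. There are $m-1$ free ordered values in $(0,\tau_1)$ and $w-1$ in $(\tau_1,\tau_2)$. Hence

$$g=\frac{k_1\,\tau_1^{m-1}}{u!\,(k_1-u)!\,v!}\cdot\frac{(\tau_2-\tau_1)^{w-1}}{(w-1)!}.\tag{2}$$

By definition, $p$ is the product of the densities of $\tau_1,U,V,\tau_2$:

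$$\begin{aligned}
p={}&k_1\binom{n_1}{k_1}\tau_1^{k_1-1}(1-\tau_1)^{n_1-k_1}
\cdot\frac{\binom cu\binom{a_1}{k_1-u}}{\binom{n_1}{k_1}}
\cdot\binom{a_2}{v}\tau_1^{v}(1-\tau_1)^{a_2-v}\\
&\times\frac{(n_2-u-v)_w\,(\tau_2-\tau_1)^{w-1}(1-\tau_2)^{n_2-k_2}}{(w-1)!\,(1-\tau_1)^{n_2-u-v}}.
\end{aligned}\tag{3}$$

The factors $\binom{n_1}{k_1}$ cancel and the exponents of $1-\tau_1$ add to $a_1-k_1+u$, leaving $Lg$.

If $w=0$, the last value must lie in both sketches. In (2), the leading $k_1$ becomes $u$ and the second fraction disappears. In (3), the second line becomes $P(C=1\mid U=u)=u/k_1$, and the exponent of $1-\tau_1$ is $(a_1-k_1+u)+(n_2-k_2)$. Again $p=Lg$. □

## 5. RE-WEIGHTED ESTIMATORS

The re-weighted estimators of [9] average several component estimators, each a multiple of one streaming estimate. This section proves their consistency and is independent of section 4.

Number the $n$ elements of a set by first arrival, in an order that does not depend on the hash. Let $\sigma_j$ be the $k$th smallest of the first $j$ hashes, and let $Z_j$ indicate that element $j$ hashes below $\sigma_{j-1}$. The streaming estimate of [2] and [8] is

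$$\hat N=k+\sum_{j=k+1}^{n}\frac{Z_j}{\sigma_{j-1}}.$$

Write $\hat N_i$ for this estimate on $A_i$, and $F_B(t)$ for the number of elements of $B$ with hash at most $t$. For $B=A_1\cap A_2$ or $B=A_1\cup A_2$, the component estimator is

$$\hat N_i(B)=\frac{F_B(\tau_{min})}{F_{A_i}(\tau_{min})}\,\hat N_i,$$

taken to be zero if the denominator vanishes. The numerator is $u$ or $m$ respectively, so the fraction is the multiplier $\hat\alpha_i$ or $\hat\beta_i$ of [9].

Let $n_{tot}=|A_1\cup A_2|$. The regime of [9] has $k_i/n_{tot}\to0$ and positive limits for $c/n_{tot}$ and $a_i/n_{tot}$. It also needs $k_i\to\infty$, which is left implicit there. For fixed $k_1$, the intersection estimate is zero with probability at least $(a_1)_{k_1}/(n_1)_{k_1}$, which has a positive limit.

**THEOREM 3** (Ting [9, Theorem 5]). *Suppose $k_i\to\infty$ and $k_i/n_{tot}\to0$ for $i=1,2$, and $c/n_{tot}$ is bounded away from zero. Then $\hat N_i(B)/|B|\to1$ in probability for both $i$ and both choices of $B$.*

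The proof combines the variance bound of [2] and [8] with the Chebyshev argument commonly used for thresholds [1].

PROOF. Given the earlier hashes, $Z_j/\sigma_{j-1}-1$ has mean zero and variance at most $1/\sigma_{j-1}$. These terms are therefore uncorrelated. Since $\sigma_{j-1}\sim Beta(k,j-k)$,

$$\mathbb E(\hat N-n)^2\le\sum_{j=k+1}^n\frac{j-1}{k-1}\le\frac{n^2}{2(k-1)}.$$

Thus $\hat N_i/n_i\to1$ in probability.

Put $t=\min_i k_i/n_i$, so that $t\to0$ and $ct\to\infty$. Fix $0<\epsilon<1/2$, and let $D$ range over $A_1$, $A_2$, their intersection, and their union. The counts $F_D((1\pm\epsilon)t)$ are binomial with means $(1\pm\epsilon)|D|t\to\infty$. By Chebyshev's inequality, with probability tending to 1, all four sets satisfy

$$1-2\epsilon<\frac{F_D((1-\epsilon)t)}{|D|t}<1<\frac{F_D((1+\epsilon)t)}{|D|t}<1+2\epsilon.$$

We have $n_it\le k_i$ for both $i$, with equality for at least one. The middle inequalities therefore force $(1-\epsilon)t<\tau_{min}\le(1+\epsilon)t$. Since $F_D$ is nondecreasing, the outer ones put $F_D(\tau_{min})/(|D|t)$ within $2\epsilon$ of 1. These ratios thus tend to 1 in probability, and so does

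$$\frac{\hat N_i(B)}{|B|}=\frac{F_B(\tau_{min})}{|B|t}\cdot\frac{n_it}{F_{A_i}(\tau_{min})}\cdot\frac{\hat N_i}{n_i}.\qquad\square$$

## 6. MULTI-SET OPERATIONS

Now take sets $A_1,\dots,A_d$ with $|A_i|\ge k_i\ge1$, indexed so that the observed thresholds satisfy $\tau_1\le\dots\le\tau_d$. A stored value $y$ reveals its owner's membership in every set whose threshold is at least $y$. Its possible owners form the set

$$B_y=\{x:\ x\in A_i\iff y\in S_i\ \text{ for all } i \text{ with }\tau_i\ge y\}.$$

Let $r_y$ count the stored values $z<y$ such that $z\in S_i\iff y\in S_i$ for all those $i$. Finally, put

$$D_i=A_i\setminus\bigcup_{j>i}A_j,\qquad e_i=\Big|S_i\setminus\bigcup_{j>i}S_j\Big|.$$

**THEOREM 4.** *The joint density of the $d$ sketches is*

$$\prod_{y\in S_1\cup\dots\cup S_d}\big(|B_y|-r_y\big)\ \prod_{i=1}^d(1-\tau_i)^{|D_i|-e_i}.$$

PROOF. Choose owners in increasing order of value. Every membership revealed for $y$ is also revealed for each stored $z<y$. Hence exactly $r_y$ earlier owners lie in $B_y$, whichever choices were made, and the first product counts the assignments. If the choices run out, one of its factors is zero.

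The sets $D_i$ partition the union. The owner of $y$ lies in $D_i$ exactly when $i$ is the largest index with $y\in S_i$, so $D_i$ contains $e_i$ owners. The given sketches result exactly when, for each $i$, every other element of $D_i$ hashes above $\tau_i$, the largest threshold among the sets containing it. The second product is the probability of this event. □

## 7. DISCUSSION

The published proof of the generative lemma in [9] is an outline. Completing it requires the law of the uniform spacings, the law of the membership labels, and the conditional law of the second sketch given the first. Sufficiency must be established as well. Lemma 1 replaces these steps with one count that uses only independence, and it treats equal and unequal thresholds together.

The algebra in theorem 2 is needed only to compare with the published form. For estimation, one can maximize (1) directly. Given $T$, its logarithm takes a constant number of log-gamma and logarithm evaluations.

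Like Ting's theorem, our likelihood concerns the stored hash values and excludes the running streaming estimates. We make no claim about the covariance approximations in [9] or the conjectured efficiency of the pseudo-likelihood estimator. Theorem 4 also leaves the optimization problem open, since the number of parameters is exponential in $d$.

## 8. CONCLUSION

Under a fully random hash, the likelihood of full MinCount sketches is the number of ways to choose owners for the stored values, times the probability that every other element stays out. This proves Ting's likelihood theorem, with its binomial parameter corrected, for all sketch sizes and overlaps. It also gives a product formula for any number of sets.
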